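# RANK COLLAPSE IN THE SEPARATELY SCALED POTENTIAL REDUCTION ALGORITHM FOR POSITIVE SEMI-DEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limit points of Huang's primal-dual potential reduction algorithm for strictly feasible semi-definite programs of order $n$, with step length $\beta\le1/2$ and potential parameter $\rho=n+\theta\sqrt n$, $\theta\ge1$. Fix $\beta$ and let $n$ be large. If $\theta$ is fixed with $\theta^2<27/\beta^2-189/4$ and a strictly complementary solution exists, then every limit point is strictly complementary, from every interior start. If $\theta^2\ge27/\beta^2+3$, there are a problem with a strictly complementary solution and a start from which the algorithm converges to a solution with $\operatorname{rank}X+\operatorname{rank}S\le\log_2n+4$. Thus the worst-case rank falls from $n$ to $O(\log n)$ at $\theta=3\sqrt3/\beta+O(\beta)$. For Huang's choice $\rho=2n+\sqrt{2n}$, a constant fraction of the rank can be lost even from a start on the central path, and even with exact line search.

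*Key words:* Positive semi-definite programming, Potential reduction algorithms, Maximal complementarity.

## 1. Introduction

Our subject is the pair of problems

(PSP) Minimize $C\bullet X$ subject to $A_i\bullet X=b_i$ for all $i$, $X\succeq0$,

(PSD) Maximize $b^Ty$ subject to $S=C-\sum_iy_iA_i\succeq0$.

The matrices are symmetric of order $n$, $A\bullet B=\operatorname{tr}AB$, and $\|\cdot\|$ is the Frobenius norm. Both problems are assumed to have interior feasible solutions. An optimal pair is *maximally complementary* if $\operatorname{rank}X+\operatorname{rank}S$ is as large as possible, and *strictly complementary* if this sum is $n$.

Interior point methods are expected to find such a pair, and applications such as sensor network localization [14] rely on it. For linear programming, Güler and Ye [4] proved this property for path-following methods and some potential reduction methods. Tütüncü [16] proved that the continuous trajectories of the Kojima–Mizuno–Yoshise method converge to the analytic center of the optimal face. In semi-definite programming the limit points of the central path are maximally complementary [1], [2]. On the negative side, Muramatsu [10] and Muramatsu and Vanderbei [11] showed that affine scaling can converge to a non-optimal point. Those methods have no centering term. We know of no earlier example in which a polynomial potential reduction method reaches the optimal set but misses its relative interior.

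Huang [6], extending work of Gonzaga and Todd [3] and Huang and Kortanek [7] on linear programming, scales $X$ and $S$ separately and reduces

$$\phi(X,S)=\rho\log X\bullet S-\log\det XS .$$

He treats $\rho=n+\sqrt n$ and $\rho\ge2n+\sqrt{2n}$, and concludes that centering steps can be dispensed with. The only drawback he names for the larger parameter is a weaker iteration bound.

We show how far this conclusion extends from the duality gap to the solution found. Up to about $\rho=n+3\sqrt{3n}/\beta$, the algorithm finds strictly complementary solutions when they exist and $n$ is large (Theorem 3.4). Slightly beyond that value, and for all larger $\rho$, a suitable start loses all but $O(\log n)$ of the rank (Theorem 4.2). The constant $3\sqrt3$ is exact in the limit $n\to\infty$ followed by $\beta\to0$. At $\rho=2n+\sqrt{2n}$, neither a central start nor exact line search prevents a loss of rank (Theorem 5.2).

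The examples use the mechanism behind [10]: straight steps along a curved boundary drift towards it. They also use a chain of repeated squares, as in Khachiyan's example (see [13]). The function $\Phi$ of Section 3 is in the spirit of Tsuchiya's local potential function [15].

## 2. The Search Directions

Throughout, $0<\beta\le1/2$ and $\rho\ge n+\sqrt n$. Let $F$ be the set of feasible $W=X\oplus S$, and $F_+$ the set of its positive definite members. The gap $g(W)=X\bullet S$ is affine on $F$, with compact sublevel sets and minimum zero.

Given $W\in F_+$, put $g=g(W)$ and $\mu=\rho/g$. Let $\triangle W$ be the Newton direction at $W$, within the affine hull of $F$, of

$$f_\mu(Z)=\mu g(Z)-\log\det Z .$$

Then $p=p_X\oplus p_S=-W^{-1/2}\triangle W\,W^{-1/2}$ is the projection of the scaled gradient of $\phi$ onto the scaled feasible directions. Solving the subproblem (HPSD) of [6] gives the iteration

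$$W^+=W+\tau\triangle W,\qquad \tau=\beta/\|p\|. \tag{1}$$

We run it without a stopping test, and a superscript $+$ marks values at $W^+$. Put $D=-\tau p$, so that $\|D\|=\beta$ and $W^+=W^{1/2}(I+D)W^{1/2}$.

For $Z\in F$ and $\bar Z=W^{-1/2}ZW^{-1/2}$ we have $p\bullet(\bar Z-I)=\nabla f_\mu(W)\bullet(Z-W)$, which is [6, Lemma 4.1]. Equivalently,

$$D\bullet\bar Z=\operatorname{tr}D+\tau\big(\operatorname{tr}\bar Z-2n+\mu(g-g(Z))\big). \tag{2}$$

The choice $Z=W^+$ gives

$$\rho\,(g^+/g-1)=\operatorname{tr}D-\beta^2/\tau. \tag{3}$$

The bound $\|p\|\ge1/4$ of [6] is too weak to give descent at $\beta=1/2$, so we record a standard improvement.

**Lemma 2.1.** *We have $\|p\|>1/2$, hence $\tau<1$, and*

$$\phi^+-\phi\le-\beta^2/\tau+0.78\beta^2\le-\beta/10. \tag{4}$$

*The iterates are bounded and their gaps tend to zero.*

*Proof.* The minimizer of $f_\mu$ satisfies $XS=I/\mu$. Therefore

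$$f_\mu(W)-\min f_\mu=\rho-n-\log\det(\mu XS)\ge\rho-n-n\log(\rho/n)\ge1-\log2 .$$

If the Newton decrement $\|p\|$ is less than 1, the left side is at most $-\|p\|-\log(1-\|p\|)$ [12, Theorem 4.1.13]. For $\|p\|\le1/2$ this is at most $\log2-1/2<1-\log 2$, a contradiction.

Now (4) follows from (3) and the inequality $t-\log(1+t)\le0.78t^2$ for $t\ge-1/2$. Finally, $\phi\ge(\rho-n)\log g+n\log n$. ∎

## 3. The Limit Points with $\rho$ Below the Threshold

Let $W^*$ be maximally complementary. Let $U$ and $V$ have orthonormal columns spanning its kernel and its range. Put $\nu=\dim\ker W^*$, so that $n\le\nu\le2n$, with $\nu=n$ under strict complementarity. With $\kappa=(\rho-n)/n$, define

$$T(W)=\max\{W^{-1}\bullet Z:\ Z\in F,\ g(Z)\le g(W)\},\qquad \Phi(W)=\phi(W)-\kappa\log\det U^TWU .$$

Note that $T\ge2n$ and $W^*\preceq TW$. Our aim is to bound $T$.

**Lemma 3.1.** *Along any run there is a constant $K$ with $-K\le\Phi\le K\log T$.*

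*Proof.* Let $Z$ be the point of the central path with gap $g$. Then $\det Z=(g/n)^n$, and $Z^{-1}\bullet W'=n(1+g(W')/g)$ for all $W'\in F$. Hence

$$Z/T\preceq W\preceq2nZ,\qquad W^*\preceq nZ .$$

As $Z$ is bounded along the run, the eigenvalues of $V^TZ^{-1}V$ are bounded above and away from zero. Jacobi's identity $\det U^TZU=\det Z\cdot\det V^TZ^{-1}V$ gives $\log\det U^TZU=n\log g+O(1)$. So $\Phi(Z)=O(1)$. Comparing $W$ with $Z$, which has the same gap, proves the lemma. ∎

Put $a=\max(0,\lambda_{\max}(D))$, $b=\max(0,-\lambda_{\min}(D))$ and $\Pi=(1+a)(1-b)\ge1/2$. Let $e_+$ and $e_-$ be the Euclidean norms of the remaining positive and negative eigenvalues of $D$. Thus

$$a^2+b^2+e_+^2+e_-^2=\beta^2. \tag{5}$$

**Lemma 3.2.** *Always $T^+\le4T$. If $T\ge6n$, then*

$$\log\frac{T^+}T\le\frac{ab-\tau}\Pi+\frac{6n}T+\frac1{2n}+\sqrt{\frac2n}\,e_+ , \tag{6}$$

$$\Phi^+-\Phi\le-\frac{\beta^2}\tau+0.78\beta^2+\kappa\,(1.39\beta+\sqrt\nu\,e_-). \tag{7}$$

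*Proof.* Suppose $g^+>g$ and $g(Z)\le g^+$. The point $(g/g^+)Z+(1-g/g^+)W^*$ has gap at most $g$ and dominates $(g/g^+)Z$. In all cases, therefore,

$$T^+\le\max(1,g^+/g)\cdot\max\{(I+D)^{-1}\bullet\bar Z:\ Z\in F,\ g(Z)\le g\}.$$

By (3), the first factor is at most 2, and its logarithm is at most $(a+\sqrt{2n}\,e_+)/n$. The second factor is at most $2T$. This gives $T^+\le4T$.

For $g(Z)\le g$, identity (2) gives $D\bullet\bar Z\ge\tau\operatorname{tr}\bar Z-3n$. Taking the maximizer in $T$ shows that $\tau\le a+3n/T$, so $1+a-b-\tau\ge0$ when $T\ge6n$. Convexity of $1/(1+t)$ on $[-b,a]$ gives

$$(I+D)^{-1}\preceq\big((1+a-b)I-D\big)/\Pi .$$

So the second factor is at most $\big((1+a-b-\tau)T+3n\big)/\Pi$. Since $1+a-b=\Pi+ab$, we obtain (6).

The matrix $Q=W^{1/2}U(U^TWU)^{-1/2}$ has $\nu$ orthonormal columns, and $\det U^TW^+U/\det U^TWU=\det(I+Q^TDQ)$. By eigenvalue interlacing,

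$$-\log\det(I+Q^TDQ)\le-\operatorname{tr}Q^TDQ+0.78\beta^2\le b+\sqrt\nu\,e_-+0.39\beta .$$

Together with (4), this proves (7). ∎

**Lemma 3.3.** *With $\tau_0=\beta^2/3$,*

$$\frac{ab-\tau}\Pi-\frac{\tau_0^2}\tau\le\frac{a^2+b^2}2-2\tau_0+0.202\beta^4 .$$

*Proof.* Put $q=ab$, $d=a-b$ and $\chi=\Pi-1=d-q$. Since $q\le1/8-d^2/2$,

$$\Pi-6.25q\ge3.625d^2+d+0.09375>0,$$

so $q/\Pi\le0.16$. Next,

$$\frac\tau\Pi+\frac{\tau_0^2}\tau\ge\frac{2\tau_0}{\sqrt\Pi}\ge2\tau_0-\tau_0\chi,\qquad \frac q\Pi=q-q\chi+\frac q\Pi\chi^2,\qquad \frac{a^2+b^2}2=q+\frac{(\chi+q)^2}2 .$$

Hence the left side of the lemma exceeds $(a^2+b^2)/2-2\tau_0$ by at most

$$(\tau_0-2q)\chi-0.34\chi^2-\frac{q^2}2\le\frac{(\tau_0-2q)^2}{1.36}-\frac{q^2}2 .$$

The last expression is convex in $q\in[0,\beta^2/2]$, and it is below $0.202\beta^4$ at both ends. ∎

**Theorem 3.4.** *Suppose that*

$$\frac{\beta^2\kappa^2\nu}{27}+\frac74\beta^2+\kappa\beta+\frac9{n\beta^2}\le1. \tag{8}$$

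*Then, from any start in $F_+$, every limit point of (1) is maximally complementary. Condition (8) holds in each of the following cases:*

*(i) $\rho=n+\sqrt n$, $\beta=1/2$ and $n\ge75$;*

*(ii) a strictly complementary solution exists, $\rho=n+\theta\sqrt n$ with $\theta^2<27/\beta^2-189/4$, and $n\ge n_0(\beta,\theta)$.*

*Proof.* Let $c=\beta^2/9$ and $\Psi=\log T+c\Phi$. Suppose $T\ge T_0:=3600n/\beta^4$. Add (6) to $c$ times (7), note that $c\beta^2=\tau_0^2$, and apply Lemma 3.3 and (5). The terms in $e_\pm$ satisfy

$$\sqrt{2/n}\,e_+-e_+^2/2\le1/n,\qquad c\kappa\sqrt\nu\,e_--e_-^2/2\le c^2\kappa^2\nu/2 .$$

We obtain

$$\Psi^+-\Psi\le\frac{\beta^2}6\Big(-1+\frac{\beta^2\kappa^2\nu}{27}+1.74\beta^2+\kappa\beta+\frac9{n\beta^2}\Big)+\frac{6n}T\le-\frac{\beta^4}{600}+\frac{6n}T\le0 .$$

If instead $T<T_0$, then $T^+<4T_0$, and Lemma 3.1 bounds $\Psi^+$ by a constant. So $\Psi$ is bounded above along the run. By Lemma 3.1 again, so is $T$.

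Every limit point is therefore optimal and dominates a positive multiple of $W^*$. Cases (i) and (ii) follow by substituting $\nu\le2n$ and $\nu=n$, respectively. ∎

## 4. The Limit Points with $\rho$ Above the Threshold

Let $B(u,v)=\begin{pmatrix}1&u\\u&v\end{pmatrix}$. For $j\ge0$ and $k,l,m\ge1$, let $P(j,k,l,m)$ be the problem of minimizing $u$ subject to

$$X(u,v)=B(u,v_0)\oplus(1-v_0)I_l\oplus\bigoplus_{i=1}^jB(v_i,v_{i-1})\oplus v_jI_k\oplus uI_m\succeq0 .$$

This is an instance of (PSP) with $n=2+l+2j+k+m$ and $C=0\oplus I_m/m$. Its feasible set is bounded and has interior points, so the dual has interior points too. The dual equations and the gap are

$$S\bullet\partial_uX=1,\qquad S\bullet\partial_{v_i}X=0,\qquad g=u+h,\qquad h:=S\bullet X(0,0).$$

Taking $u=0$, all $v_i=1/2$ and $S=C$ gives a strictly complementary solution. The pair $(X(0,0),C)$ is also optimal, but its ranks add up to only $1+l+j+m$.

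Call $S$ *patterned* if it has the block structure of $X$, with scalar blocks in the same places. Conjugation by an orthogonal matrix that commutes with every $X(u,v)$ is a symmetry of the problem, and the patterned matrices are those fixed by all such conjugations. Hence the Newton direction at a patterned point is patterned, and we work only with such points. Write $S=S'\oplus(\sigma/m)I_m$. The first dual equation is $\sigma=1-2s_{12}$. The others are homogeneous in $S'$ and define a linear space $\mathcal L$.

For a block $B(u,v)$ and a direction $(\triangle u,\triangle v)$, put

$$\delta=v-u^2,\qquad\eta=u^2/\delta,\qquad\alpha=-\triangle u/u,\qquad x=(\triangle v-2u\triangle u)/\delta .$$

The block contributes $x^2+2\eta\alpha^2$ to $\|p\|^2$, and $-x+(x^2+2\eta\alpha^2)/2$ to the quadratic model of $f_\mu$. The derivatives of this contribution to the model with respect to $\triangle u/u$ and $\triangle v/v$ are

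$$2\eta(1-x-\alpha)\qquad\text{and}\qquad-(1+\eta)(1-x). \tag{9}$$

With $r=\tau\alpha$, a step gives

$$u^+=(1-r)u,\qquad\delta^+/\delta=1+\tau x-\eta r^2. \tag{10}$$

In our examples the curvature term $\eta r^2$ cancels the centering term $\tau x$. The iterates then follow the parabola $v_0=u^2$ to the origin, and the chain forces every $v_i$ to zero as well.

For the rest of this section let $l=m=1$, $j=\lceil\log_2n\rceil$, $k=n-2j-4$ and $e_i=2^{1-i}$. Describe the current point by coordinates $(u,\bar v,\xi)$, where $v_i=u^{e_i}\bar v_i$ and $S'=u\xi$. Describe a trial point by $(u\hat u,\ u^{e_i}\hat v_i,\ u\hat\xi)$. Up to a constant, $f_\mu$ at the trial point is

$$\begin{aligned}&\Lambda\hat u-\log\hat u-\log(\hat v_0-\hat u^2)-\sum_{i=1}^j\log(\hat v_{i-1}-\hat v_i^2)-k\log\hat v_j\\&\quad+\Lambda h(\hat\xi)-\log\det\hat\xi-\log(1-u^2\hat v_0)-\log(1-2u\hat\xi_{12}),\end{aligned} \tag{11}$$

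where $\Lambda=\mu u=\rho/(1+h(\xi))$. The step (1) leads from $(1,\bar v,\xi)$ to some $(\hat u,\hat v,\hat\xi)$. In our coordinates the iteration is the map

$$\mathcal G(u,\bar v,\xi)=\big(u\hat u,\ (\hat v_i\hat u^{-e_i})_i,\ \hat\xi/\hat u\big).$$

The function (11) is smooth at $u=0$, where its Hessian in $(\hat u,\hat v,\hat\xi)$ is still positive definite. So $\mathcal G$ extends smoothly across $u=0$ wherever the Newton direction is nonzero.

**Lemma 4.1.** *Let $n\ge n_1(\beta)$ and $\theta=(\rho-n)/\sqrt n\ge\sqrt{27/\beta^2+3}$. Then $\mathcal G$ has a fixed point $(0,\bar v,\xi)$, with $(1,\bar v,\xi)$ in the domain of (11), at which $\hat u=1-r\in(0,1)$.*

*Proof.* We need the step to multiply $\hat u$ and $\hat\xi$ by $1-r$, and $\hat v_i$ by $(1-r)^{e_i}$. Treat $r$ and $\tau$ as unknowns, with $0<r\le n^{-1/2}$ and $\tau$ in a compact subinterval of $(0,1)$ depending only on $\beta$. Implied constants below depend only on $\beta$.

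*The primal equations.* Number the $2\times2$ blocks $0,\dots,j$. Put $r_0=r$, and $r_i=1-(1-r)^{e_i}$ for $i\ge1$, so that $r_i=O(2^{-i}r)$. Put $\alpha_i=r_i/\tau$ and $\alpha=r/\tau$. In block $i$ the quantity $\delta$ must be multiplied by $(1-r_i)^2$, so (10) gives

$$\tau x_i=\eta_ir_i^2-2r_i+r_i^2 .$$

Any positive numbers $\eta_0,\dots,\eta_j$ determine an interior $\bar v$ with positive entries. By (9), the prescribed direction is the primal Newton direction if, with $w_j=k(1+\alpha_j)$,

$$2\eta_i(1-x_i-\alpha_i)=w_i,\qquad w_{i-1}=(1+\eta_i)(1-x_i)\qquad(i=j,\dots,1), \tag{12}$$

$$(1+\eta_0)(x_0-1)=w_0,\qquad\Lambda=1+\alpha+2\eta_0(x_0-1+\alpha). \tag{13}$$

We solve (12) downwards. Suppose $0<w_i\le4\cdot2^i$. The first equation reads

$$2\eta_i\big(1+(r_i-r_i^2-\eta_ir_i^2)/\tau\big)=w_i .$$

Since $r_i^2w_i=O(2^{-i}r^2)$, its smaller root is $\eta_i=\frac12w_i(1+O(2^{-i}r))$, and then $x_i=O(2^{-i}r)$. Hence

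$$2^{1-i}w_{i-1}=(2^{1-i}+2^{-i}w_i)\big(1+O(2^{-i}r)\big).$$

As $2^{-j}w_j\le1+O(r)$ and $\sum_{i\ge1}2^{1-i}=2$, induction gives $0<2^{-i}w_i\le3+O(r)\le4$ for all $i$. Blocks $1,\dots,j$ and the block $v_jI_k$ together contribute $O(r^2)$ to $\|p\|^2$.

The first equation in (13) has a unique solution $\eta_0$ with $x_0>1$, and $\eta_0>\tau/r^2$. Since $w_0\le4$, it follows that

$$x_0=1+O(r^2),\qquad\eta_0r^2=\tau+O(r),\qquad\Lambda=2/r+O(1).$$

All these quantities are continuous in $(r,\tau)$.

*The dual equations.* Let $\bar X$ be the leading block, of order $n-1$, of the analytic center of the primal optimal set. Then $\bar X^{-1}\in\mathcal L$, and $h(\xi)=\xi\bullet\bar X$ on $\mathcal L$. Take $\xi=(1+\alpha)\Lambda^{-1}\bar X^{-1}$. The unconstrained Newton direction of $\Lambda\,\xi\bullet\bar X-\log\det\xi$ is

$$\xi-\Lambda\xi\bar X\xi=-\alpha\xi .$$

It lies in $\mathcal L$, so it is also the constrained direction, as required. It contributes $(n-1)\alpha^2$ to $\|p\|^2$, and $\Lambda h(\xi)=(n-1)(1+\alpha)$.

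*The normalizations.* It remains to satisfy $\Lambda(1+h(\xi))=\rho$ and $\tau^2\|p\|^2=\beta^2$. With $s=r\sqrt n$ these read

$$\theta=\frac s\tau+\frac2s+O(n^{-1/2}),\qquad\beta^2=\tau^2+2\tau+s^2+O(n^{-1/2}), \tag{14}$$

with continuous error terms. Let $\tau(s)=\sqrt{1+\beta^2-s^2}-1$. Let $\tau_1>0$ solve $\tau_1^2+3\tau_1=\beta^2$, and put $s_1=\sqrt{\tau_1}$. Then $\tau(s_1)=\tau_1<\beta^2/3$, and

$$\Big(\frac{s_1}{\tau_1}+\frac2{s_1}\Big)^2=\frac9{\tau_1}=\frac{9(3+\tau_1)}{\beta^2}<\frac{27}{\beta^2}+3\le\theta^2 .$$

Write $\tau=\tau(s)+t$, and consider the rectangle $1/\theta\le s\le s_1$, $|t|\le t_0$, where $t_0=t_0(\beta)$ is small. For large $n$, the right side of the first equation in (14) exceeds $\theta$ at $s=1/\theta$, and is below $\theta$ at $s=s_1$. The right side of the second exceeds $\beta^2$ at $t=t_0$, and is below $\beta^2$ at $t=-t_0$. The Poincaré–Miranda theorem [9] gives a solution of both equations. ∎

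**Theorem 4.2.** *Let $n\ge n_1(\beta)$. The problem $P(j,k,1,1)$ above has a strictly complementary solution. For every $\rho\ge n+\sqrt{(27/\beta^2+3)n}$ it has a start in $F_+$ from which (1) converges to an optimal pair with*

$$\operatorname{rank}X+\operatorname{rank}S=\lceil\log_2n\rceil+3 .$$

*Proof.* We use the local stable manifold theorem in the following form [5, Section 5]. Through a fixed point of a $C^1$ map there passes a $C^1$ manifold tangent to $E^s$, the sum of the generalized eigenspaces of the Jacobian for eigenvalues of modulus less than 1. Orbits that start on this manifold sufficiently near the fixed point stay near it and converge to it. Neither invertibility nor hyperbolicity is required.

At the fixed point of Lemma 4.1, the first component $u\hat u$ of $\mathcal G$ has differential $(1-r)\,du$. So $du$ is a left eigenvector with eigenvalue $1-r\in(0,1)$. It vanishes on the generalized eigenspaces of all other eigenvalues, and hence does not vanish on $E^s$.

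The stable manifold therefore contains points with $u>0$ arbitrarily near the fixed point. The orbit of such a point keeps $u>0$ and is a run of (1) in $F_+$. Along it $u\to0$, while $\bar v$ and $\xi$ stay bounded. Thus $X\to X(0,0)$, of rank $j+2$, and $S\to C$, of rank 1. ∎

## 5. A Central Starting Point with $\rho=2n+\sqrt{2n}$

The start in Theorem 4.2 is specially chosen. We now show that a loss of rank can occur from the central path, and for a whole class of step rules.

Let $\rho=2n+\sqrt{2n}$. Call a step $W^+=W+\tau\triangle W\in F_+$ *admissible* if $\tau\|p\|\ge\beta$ and $\phi$ is nonincreasing from $W$ to $W^+$. By (4), each admissible step reduces $\phi$ by at least $\beta/10$.

Both (1) and exact line search are admissible. Indeed, $\|p\|\ge1$ by [6, Theorem 4.2], and

$$\frac{d}{d\tau}\phi(W+\tau\triangle W)\le-\|p\|^2+\frac{\tau\|p\|^2}{1-\tau\|p\|}<0\qquad\text{for }\tau\|p\|<1/2 .$$

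Also, $\phi$ is quasiconvex, because $e^{\phi/2n}$ is a convex function divided by a positive concave one. So $\phi$ is nonincreasing up to its minimizer on the line.

Take $P(0,k,l,m)$ with $k=\lfloor n/500\rfloor$, $l=4k$ and $m=n-5k-2=(0.99+o(1))n$. Write $v=v_0$, and let $\alpha,x,\delta$ refer to the block $B(u,v)$. Put

$$z=\delta/u^2,\qquad\zeta=h/u,\qquad E=\zeta+n^{9/10}z .$$

Let $\mathcal T$ be the set of patterned points of $F_+$ with $u<0.55$ and $E<1/3$.

If $\sigma_l$ and $\sigma_k$ are the traces of the scalar blocks of $S'$, the dual equation for $v$ is $\sigma_l=s_{22}+\sigma_k$. Hence

$$h=s_{11}+s_{22}+\sigma_k\ge2|s_{12}|=|1-\sigma|. \tag{15}$$

**Lemma 5.1.** *For $n\ge n_2(\beta)$, every admissible step from $\mathcal T$ ends in $\mathcal T$.*

*Proof.* Implied constants, and the positive constants $K,K_1,K_2$, are absolute.

*The primal step.* In $\mathcal T$ we have $z<n^{-9/10}$ and $\Lambda:=\mu u=\rho/(1+\zeta)\in[1.5n,\rho]$. Put $a_1=u^2/(1-v)\le1/2$ and $a_2=u^2/v\le1$. The relative changes of $1-v$ and $v$ along $\triangle X$ are

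$$d_1=a_1(2\alpha-zx),\qquad d_2=-a_2(2\alpha-zx).$$

The Newton equations are

$$x=1-zR,\qquad(m+2/z)\alpha=\Lambda-m+2R,\qquad R:=la_1(1-d_1)-ka_2(1-d_2).$$

Because of the block $uI_m$, we have $\|p_X\|\le\Lambda/\sqrt m+\sqrt n=O(\sqrt n)$. So $d_1,d_2=O(1)$, whence $R=O(n)$, $x=O(1+nz)$ and $zx=o(1)$. Therefore

$$\alpha=\frac{\Lambda-m+2la_1-2ka_2+o(n)}{m+2/z+4la_1^2+4ka_2^2}.$$

The numerator lies in $[0.5n,\ 1.02n]$, and the denominator in $[0.98n,\ 2n+2/z]$. Thus

$$\frac{nz}{4(1+nz)}\le\alpha\le1.1 .$$

In particular $u$ decreases. With $r=\tau\alpha$, we get $\tau z\le4r(1+nz)/n$. Equation (10) reads $(1-r)^2z^+=z(1+\tau x)-r^2$, so

$$(1-r)^2(z^+-z)\le r\big(K(1+nz)^2/n-r\big). \tag{16}$$

Since $z^+>0$, the same equation gives $r^2<z+O(rn^{-4/5})$. So $r=o(1)$ for every feasible step.

*The dual step.* Write $p_S=p'-p''$, where $p'$ and $p''$ are the projections of $\mu S^{1/2}XS^{1/2}$ and $I$. Put $\gamma=\|p'\|/\sqrt n$. As $\|p''\|\le\sqrt n$,

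$$\|p\|=O\big((1+\gamma)\sqrt n\big),\qquad\mu(h^+-h)=-\tau\,p'\bullet p_S\le\tau n(\gamma-\gamma^2).$$

Let $s=\mu h/n=\rho\zeta/(n(1+\zeta))\le0.51$. Then $\alpha s\le0.6$, and

$$(1-r)(\zeta^+-\zeta)=\frac{h^+-h}u+r\zeta\le\frac{\tau n}\Lambda\,(\gamma-\gamma^2+0.6). \tag{17}$$

The feasible direction $S-C$ changes $h$ by $h$, and its squared scaled norm is $n-m+m(1-1/\sigma)^2$. By (15), $|1-1/\sigma|\le h/(1-h)\le0.45s$; here we used $h\le0.55\zeta$, $\zeta<1/3$ and $s\ge1.5\zeta$. The Cauchy–Schwarz inequality gives

$$s^2\le\gamma^2\big(0.01+o(1)+0.45^2s^2\big).$$

If $\zeta\ge1/8$, then $s\ge2/9$, and consequently

$$\gamma\ge3/2. \tag{18}$$

We now show that $E^+<1/3$.

*Case 1: $nz\ge1$.* Here $\alpha\ge1/8$. Since $\gamma-\gamma^2+0.6\le1.1-\gamma^2/2$, inequalities (16) and (17) give

$$E^+-E\le\tau\big(K_1n^{1/10}-K_2\tau n^{9/10}-K_2\gamma^2\big).$$

If $\gamma\ge n^{1/10}$, the last term dominates the first. Otherwise $\tau\ge\beta/\|p\|$ makes $\tau n^{9/10}$ at least of order $\beta n^{3/10}$, and the middle term dominates. So $E^+\le E$.

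*Case 2: $nz<1$ and $\zeta\ge1/8$.* By (17) and (18), $\zeta^+-\zeta\le-0.07\tau$. By (16), $n^{9/10}(z^+-z)\le O(\tau n^{-1/10})$. Again $E^+\le E$.

*Case 3: $nz<1$ and $\zeta<1/8$.* By (16), $z^+\le2/n$, so it suffices to prove $\zeta^+<0.3$. Otherwise some point $\tilde W$ of the step has $\tilde\zeta=0.3$. As $\phi$ is nonincreasing there,

$$\rho\,(1-g/\tilde g)\le\operatorname{tr}(I-\tilde W^{-1}W).$$

Since $\tilde u=(1-o(1))u$, the left side is at least $(2-2\cdot1.125/1.3-o(1))n>0.26n$.

On the right, the last block of $X$ contributes $m(1-u/\tilde u)\le0$. By (15), the last block of $S$ contributes

$$m(1-\sigma/\tilde\sigma)\le m(h+\tilde h)\le0.55\cdot0.425\,n .$$

The other blocks contribute at most $2(n-m)$. The total is at most $(0.254+o(1))n$, a contradiction. ∎

**Theorem 5.2.** *Let $\rho=2n+\sqrt{2n}$ and $n\ge n_2(\beta)$. The problem $P(0,k,l,m)$ above has a strictly complementary solution, and $\mathcal T$ contains a point of its central path. From any point of $\mathcal T$, every infinite sequence of admissible steps converges to an optimal pair with*

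$$\operatorname{rank}X+\operatorname{rank}S=n-\lfloor n/500\rfloor-1 .$$

*In particular, this holds for the iteration (1) and for exact line search.*

*Proof.* Let $u=1/2$, and let $v=1/4+\delta$ maximize $\det X(1/2,v)$ over the feasible values of $v$. Then

$$\frac1\delta=\frac{4k}{3/4-\delta}-\frac k{1/4+\delta}\ge\frac{4k}3,$$

so $1/\delta=4k/3+O(1)$. At this point $X^{-1}\bullet\partial_vX=0$, and $\mu_0:=X^{-1}\bullet\partial_uX=2m-1/\delta>0$. Hence $S=X^{-1}/\mu_0$ is dual feasible and the pair is central. It has $z=O(1/n)$ and $1+\zeta=2n/\mu_0<1.02$, so it lies in $\mathcal T$.

Along admissible steps from $\mathcal T$, the gap $u+h$ tends to zero, and $z$ stays bounded by Lemma 5.1. So $v=u^2(1+z)\to0$, and $S\to C$ by (15). The limit $(X(0,0),C)$ has ranks $l+1$ and $m$, whose sum is $n-k-1$. ∎

## 6. Conclusions

The two parameter choices of [6] differ in the solutions they can produce. With $\rho=n+\sqrt n$, $\beta=1/2$ and $n\ge75$, every limit point is maximally complementary. With $\rho=2n+\sqrt{2n}$ and large $n$, a constant fraction of the rank can be lost from a central start, and all but $O(\log n)$ of it from a suitable interior start.

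For strictly complementary problems and large $n$, the change takes place at $(\rho-n)/\sqrt n=3\sqrt3/\beta+O(\beta)$. For $\beta=1/2$ our bounds place it between $7.79$ and $10.54$. We have not determined the exact value for fixed $\beta$, nor whether the collapse to logarithmic rank can occur from the central path.
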